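# Mimicking Union-Composable Sketches using Bottom-k Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sketch of a set is *composable* if the sketch of a union is determined by the sketches of its parts, which may overlap. It has *size* $k$ if every set contains at most $k$ items that produce the same sketch. Examples are $k$-mins sketches, bottom-$k$ sketches, HyperLogLog with $k$ registers, and every composable sketch of $k$ bits.

Cohen and Kaplan showed that the $k$-mins sketch of a single set can be mimicked from its bottom-$k$ sketch. We show that, after a random relabeling of the items, *every* composable sketch of size $k$ can be recovered with probability $1-\delta$ from a bottom-$K$ sketch with $K=(1+o(1))\,k\ln(k/\delta)$, as $k\to\infty$. The bound does not depend on the size of the set or of the ground set, and the recovered sketches remain coordinated. When each sketch is converted separately and $\delta\le 1/8$, the bound is optimal, including its leading constant.

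When the sketches of $d$ sets are converted together, $K=O(k\log(2d/\delta))$ suffices. So for every label-invariant query on a constant number of sets, bottom-$O(k)$ sketches match the success probability of any composable sketch of size $k$, up to an arbitrarily small constant. Our results assume fully random ranks that are known to the estimator. They bound sketch size, not conversion time.

**Categories and Subject Descriptors:** E.2 Data Storage Representations; G.3 Probability and Statistics

**General Terms:** Algorithms, Theory

**Keywords:** bottom-$k$ sketches, composable sketches, coordinated samples, mimicking

## 1. INTRODUCTION

Large data sets are often summarized in pieces, and the summaries are merged later. An item may occur in several pieces, so the merged summary should depend only on their union. Sketches with this property are used to estimate distinct counts [8, 9], sizes of reachability sets and neighborhoods [4], resemblance of documents [3, 14], and aggregates in sensor networks [17].

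A *bottom-$k$ sketch* is among the simplest of these summaries. Items receive random ranks, and each set keeps its $k$ members of smallest rank. Other composable sketches keep minima under several hash functions, rounded ranks, or bit vectors. The definition also allows very different objects, such as the linear span of vectors attached to the items. We ask whether any of these can be substantially more informative than a bottom-$k$ sketch.

Cohen and Kaplan [5] answered this question for one competitor. Their *mimicking process* turns a bottom-$k$ sketch with exponential ranks into a correctly distributed $k$-mins sketch. This settles the comparison for all single-set estimators at once. The process relies on the form of $k$-mins sketches, however, and its outputs for different sets are not coordinated.

Other optimality results fix the query. Szegedy [20] proved that priority sampling nearly minimizes the sum of per-item variances. Pagh, Stöckel, and Woodruff [18] studied the optimality of min-wise hashing for intersection size. A statement about all queries would be a counterpart, for unions, of the theorem of Li, Nguyen, and Woodruff [15] that reduces turnstile algorithms to linear sketches.

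The closest structural results come from the study of adaptive attacks [1, 7]. Cohen, Nelson, Sarlós, Singhal, and Stemmer [7] construct, for any composable map, a *determining pool*: a fixed set of items whose memberships determine the sketch. For dense random subsets, the pools in their conference version have size $\tilde O(k^2)$ in general and $\tilde O(k)$ under a monotonicity assumption. Their revised version obtains expected size $O(k)$ by adding a fixed constant fraction of the ground set to every input. This suffices for an attack, but it does not recover the sketch of the original input. For matroids of rank $k$, Goemans and Vondrák [11] showed that $O(k\log k/q)$ fixed elements contain, with high probability, a basis of a random subset of density $q$.

### Our contributions

We show that bottom-$k$ sketches can mimic all composable sketches, up to a random relabeling of the items. The bottom-$k$ sketches are computed without knowledge of the sketch to be mimicked, which can be chosen after the data is discarded.

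In Section 3 we prove the underlying combinatorial result. For every composable map of size $k$, the ground set can be ordered so that the $j$th member of a random subset changes the sketch with probability $O_\epsilon(e^{-(1-\epsilon)j/k})$. One order works for subsets of all sizes. It yields determining pools of size $O(k\log(k/\delta)/q)$ at every density $q$, for all composable maps and with no change to the input.

In Section 4 we deduce that bottom-$K$ sketches with $K=(1+o(1))k\ln(k/\delta)$ can be converted, one at a time, into coordinated sketches of any composable scheme of size $k$. We prove a matching lower bound for such conversions, which holds even for sketches of $k$ bits.

In Section 5 we remove the factor $\ln k$ when the $d$ sketches in a query are converted together. Size $O(k\log(2d/\delta))$ then suffices. For a single set, size exactly $k$ suffices with no error, provided that every set has a unique minimal subset producing its sketch.

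In Section 6 we transfer estimators for label-invariant queries. A lower bound for bottom-$k$ sketches on such a query becomes a lower bound for all composable sketches. We also treat integer weights, and linear sketches with finitely many values that tolerate large multiplicities.

Relabeling does not change the distribution of a scheme that sees identifiers only through fully random hash functions. Nor does it change a worst-case guarantee for cardinality, selectivity, or resemblance. We make no claim about queries that depend on structure in the identifiers, such as connectivity of a set of edges, or about summaries that depend on the order of merges.

## 2. PRELIMINARIES

Let $I$ be a ground set of $n$ items, and let $k\ge1$ be an integer. Items have unit weight until Section 6.2.

**Definition 2.1.** A map $S$ on the subsets of $I$ is *composable* if there is an operation $\oplus$ such that $S(A\cup B)=S(A)\oplus S(B)$ for all $A,B$. A *core* of $J$ is an inclusion-minimal $C\subseteq J$ with $S(C)=S(J)$. The map has *size at most $k$* if every subset has a core of at most $k$ items. A *composable scheme of size $k$* is a probability distribution over such maps.

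Size is called rank in [7]. It places no limit on the number of bits stored per item. We identify a map drawn from a scheme with the random choices that produced it, and estimators may use these choices.

We say that $B$ *absorbs* $x$ if $S(B\cup\{x\})=S(B)$, and write $\mathrm{cl}(B)$ for the set of items absorbed by $B$. Clearly $B\subseteq\mathrm{cl}(B)$. An item $x\in J$ is *essential* in $J$ if $J\setminus\{x\}$ does not absorb it. The following facts are standard; see [7].

**Lemma 2.2.** *Let $S$ be composable.*

1. *If $A\subseteq \mathrm{cl}(B)$, then $S(A\cup B)=S(B)$ and $\mathrm{cl}(A)\subseteq\mathrm{cl}(B)$.*
2. *Every core of $J$ contains all items essential in $J$. Hence, if $S$ has size at most $k$, no set has more than $k$ essential items.*
3. *If $S$ takes at most $2^k$ values, then it has size at most $k$.*

PROOF. If $S(B\cup\{x\})=S(B)$ and $B\subseteq B'$, merging both sides with $S(B')$ shows that $B'$ absorbs $x$. So $\mathrm{cl}$ is monotone, and the items of $A\subseteq\mathrm{cl}(B)$ can be added to $B$ one at a time without changing the sketch. Since $\mathrm{cl}(B)$ depends only on $S(B)$, we get $\mathrm{cl}(A)\subseteq\mathrm{cl}(A\cup B)=\mathrm{cl}(B)$.

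If a core $C$ of $J$ omits $x$, merging $S(C)=S(J)$ with $S(J\setminus\{x\})$ gives $S(J\setminus\{x\})=S(J)$. This proves Part 2.

Suppose two subsets $B,B'$ of a core $C$ have the same sketch and $x\in B\setminus B'$. Merging with $S(C\setminus\{x\})$ gives $S(C)=S(C\setminus\{x\})$, contrary to minimality. So $S$ takes at least $2^{|C|}$ values. □

**Bottom-$K$ sketches.** A *rank assignment* gives the items independent exponential ranks with parameter 1. We list the items by increasing rank as $u_1,\dots,u_n$, which is a uniformly random order. The bottom-$K$ sketch $\mathrm{bot}_K(J)$ consists of the first $\min\{K,|J|\}$ members of $J$ in this list.

All subsets share the rank assignment and are fixed independently of it. The estimator knows the assignment, as it does when ranks come from a shared hash function. The sketch therefore reveals whether $u_i\in J$ for every $i$ up to the position of the $K$th member of $J$, and for every $i$ if $|J|<K$.

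**Relabeling.** The *relabeled* version of a scheme draws $S$ from the scheme and an independent uniform permutation $\pi$ of $I$. It sketches $J$ by $S(\pi J)$. This is the scheme that we mimic.

**Probability bounds.** A binomial variable $X$ satisfies $\Pr[X\ge\lfloor EX\rfloor]\ge 1/2$ [13]. The Chernoff bounds hold for both binomial and hypergeometric variables [12]. We use them in the form
$$\Pr[X<h]\le e^{-2h/3}\ \text{ if } EX\ge 3h,\qquad \Pr[X\ge 16h]\le e^{-8h/3}\ \text{ if } EX\le 8h. \tag{1}$$

## 3. ORDERING THE GROUND SET

Fix a composable map $S$ of size at most $k$. We look for an order of $I$ in which the late members of a random subset are absorbed by its early members.

For a nonempty $W\subseteq I$ and $x\in W$, let $p_W(x,j)$ be the probability that $j$ independent uniform draws from $W$ do *not* absorb $x$. It is nonincreasing in $j$. If a sequence of draws does not absorb $x$, then no part of it does, so
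$$p_W(x,i+j)\le p_W(x,i)\,p_W(x,j). \tag{2}$$
This inequality plays the role of the boosting lemma in [11].

### 3.1 From one item to an order

The first lemma is an instance of the sampling lemma of Gärtner and Welzl [10].

**Lemma 3.1.** *Every nonempty $W$ contains an item $x$ with $p_W(x,2k)\le 1/2$.*

PROOF. Make $2k+1$ draws. A draw that is not absorbed by the others is an item that was drawn once and is essential in the drawn set. There are at most $k$ such draws. By symmetry, the average of $p_W(x,2k)$ over $x\in W$ is at most $k/(2k+1)$. □

We place such an item last and repeat on the remaining items, as in the smallest-last ordering of a graph [16].

**Lemma 3.2.** *Let $a\ge1$ be an integer and $0<\rho<1$. Suppose every nonempty $W\subseteq I$ contains an item $x$ with $p_W(x,a)\le\rho$. Put $g(j)=e\rho^{\lfloor j/a\rfloor}$. There is an order $x_1,\dots,x_n$ of $I$ with the following properties.*

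1. *For $0\le j<t\le n$, a uniform $j$-subset of $\{x_1,\dots,x_{t-1}\}$ fails to absorb $x_t$ with probability at most $g(j)$.*
2. *For every $m$ and $K$, the sketch of a uniform $m$-subset of $I$ differs from the sketch of its first $\min\{K,m\}$ members with probability at most $\sum_{j\ge K}g(j)$.*

PROOF. Let $W_n=I$. For $t=n,\dots,1$, choose $x_t\in W_t$ with $p_{W_t}(x_t,a)\le\rho$ and set $W_{t-1}=W_t\setminus\{x_t\}$. By (2), $p_{W_t}(x_t,j)\le\rho^{\lfloor j/a\rfloor}$.

For $j<t$, all of $j$ draws from $W_t$ miss $x_t$ with probability $(1-1/t)^j\ge 1/e$. Conditioned on this event, they fail to absorb $x_t$ with probability at most $g(j)$. Extend the drawn set to $j$ items by adding uniformly chosen new items of $W_{t-1}$. The result is a uniform $j$-subset, and extension can only help absorption. This proves Part 1.

Let $y_1,\dots,y_m$ be the members of a uniform $m$-subset, in order. Given $y_{j+1}=x_t$, the set $\{y_1,\dots,y_j\}$ is a uniform $j$-subset of $W_{t-1}$. So inserting $y_{j+1}$ changes the sketch with probability at most $g(j)$. Part 2 follows by summing over $j\ge K$. □

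With $a=2k$ and $\rho=1/2$ from Lemma 3.1, every integer $\lambda\ge0$ satisfies
$$\sum_{j\ge 2k\lambda}g(j)=4ek\,2^{-\lambda}\le 11k\,2^{-\lambda}. \tag{3}$$

### 3.2 The sharp rate

Consider the map that records which of $k$ equal blocks of $W$ a set meets. It has $p_W(x,j)=(1-1/k)^j\approx e^{-j/k}$ for every $x$. We show that this rate is asymptotically the worst possible.

**Lemma 3.3.** *For every $\epsilon\in(0,1/12]$ there is an integer $L\ge1$, depending only on $\epsilon$, such that every nonempty $W$ contains an item $x$ with $p_W(x,Lk)\le e^{-(1-6\epsilon)L}$.*

Call $x$ *slow* if it violates this inequality. We first show that a slow item is rarely absorbed once a set of measure less than $1/k$ is excluded from the draws. If all items are slow, we use these sets to produce more than $k$ essential items.

Let $\mu$ be the uniform measure on $W$, and put
$$\beta=\epsilon/16,\qquad \eta=\epsilon\beta,\qquad \Lambda=\lceil \ln(1/\epsilon)/\beta\rceil,\qquad T=\lceil 2/\eta\rceil .$$
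A *batch* is the set obtained from $\Lambda k$ independent draws from $\mu$.

The function $\varphi(a)=a\ln a-a+1$ is nonnegative, decreases on $[0,1]$, and has $\varphi(0)=1$. Fix $\theta\in(0,1)$ with $\varphi(\theta)\ge1-\epsilon$, and put
$$b_0=\lceil T\Lambda/\theta\rceil,\qquad G=\lceil 4b_0/(\epsilon\eta)\rceil,\qquad L=\lceil Gb_0/\epsilon\rceil .$$
All these constants depend only on $\epsilon$.

The next proof conditions on a prefix to make later draws nearly independent. This device is familiar from correlation rounding [19] and from entropy proofs of finite de Finetti theorems [2]. We write $\mathsf H$ for entropy and $\mathrm{KL}$ for relative entropy, with natural logarithms.

**Lemma 3.4.** *If $x$ is slow, there is $P\subseteq W$ with $\mu(P)\le(1-3\epsilon)/k$ such that the union of $T$ independent batches, with the items of $P$ removed, absorbs $x$ with probability at most $\eta/2$.*

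PROOF. Put $j=Lk$ and $b=b_0k$, so that $Gb\le\epsilon j$. Let $X_1,\dots,X_j$ be draws from $\mu$ conditioned on not absorbing $x$. This sequence is exchangeable and is uniform on its support. Define
$$D_v=\ln|W|-\mathsf H(X_{v+1}\mid X_1,\dots,X_v)\qquad(0\le v<j).$$
The $D_v$ are nonnegative. They are nondecreasing, by exchangeability and because conditioning reduces entropy. By the chain rule their sum is $\ln(1/p_W(x,j))<(1-6\epsilon)L$. At least $(1-\epsilon)j$ of them are at least $D_{Gb}$, so
$$D_{Gb}\le D^*:=\frac{1-6\epsilon}{(1-\epsilon)k}.$$
Hence some $v\in\{0,b,\dots,(G-1)b\}$ has $D_{v+b}-D_v\le D^*/G$.

For a value $z$ of $(X_1,\dots,X_v)$, let $Q_z$ be the conditional law of the next $b$ draws. They have a common marginal $\nu_z$. Averaging over $z$ gives
$$E\,\mathrm{KL}(\nu_z\|\mu)=D_v\le D^*,\qquad E\,\mathrm{KL}(Q_z\|\nu_z^{\otimes b})=\sum_{i=0}^{b-1}(D_{v+i}-D_v)\le \frac{bD^*}{G}.$$
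We can therefore fix $z$ such that $\nu=\nu_z$ and $Q=Q_z$ satisfy
$$\mathrm{KL}(\nu\|\mu)+\frac{\epsilon G}{b}\,\mathrm{KL}(Q\|\nu^{\otimes b})\le(1+\epsilon)D^*\le\frac1k. \tag{4}$$
In particular, $\mathrm{KL}(Q\|\nu^{\otimes b})\le b_0/(\epsilon G)\le\eta/4$. An event of $Q$-probability one has $\nu^{\otimes b}$-probability at least $e^{-\mathrm{KL}(Q\|\nu^{\otimes b})}$. Under $Q$ the draws never absorb $x$. So $b$ independent draws from $\nu$ absorb $x$ with probability at most $\eta/4$.

Let $P=\{y\in W:\nu(y)<\theta\mu(y)\}$. We have $\mathrm{KL}(\nu\|\mu)=\sum_y\mu(y)\varphi(\nu(y)/\mu(y))\ge(1-\epsilon)\mu(P)$. By (4),
$$\mu(P)\le\frac{(1+\epsilon)(1-6\epsilon)}{(1-\epsilon)^2k}\le\frac{1-3\epsilon}{k}.$$

Outside $P$ we have $\nu\ge\theta\mu$. Take a coin with heads probability $\theta$ and an independent draw $X$ from $\mu$. We can couple a draw from $\nu$ with them so that it equals $X$ whenever the coin is heads and $X\notin P$. Do this independently $b$ times. Since $b\theta\ge T\Lambda k$, there are at least $T\Lambda k$ heads with probability at least $1/2$. Given any such outcome of the coins, the draws from $\nu$ contain $T$ independent batches with $P$ removed. The probability in the statement is thus at most $2\cdot\eta/4$. □

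We next shrink $P$ so that excluding it also protects its own items, apart from a set of small expected measure.

**Lemma 3.5.** *If $x$ is slow, there is $O_x\subseteq W$ with $\mu(O_x)\le(1-3\epsilon)/k$ such that a batch $Y$ satisfies*
$$\Pr[x\in\mathrm{cl}(Y\setminus O_x)]\le\eta,\qquad E\,\mu\big(O_x\cap\mathrm{cl}(Y\setminus O_x)\big)\le\eta/k .$$

PROOF. Take $P$ from Lemma 3.4 and independent batches $Y_1,\dots,Y_T$. Put $B_i=(Y_1\cup\dots\cup Y_i)\setminus P$. Choose $i$ uniformly from $\{0,\dots,T-1\}$, and let $O=P\setminus\mathrm{cl}(B_i)$ and $Y=Y_{i+1}$. Then $Y$ is a batch independent of $O$.

Since $Y\setminus O\subseteq(Y\setminus P)\cup\mathrm{cl}(B_i)$, Lemma 2.2 gives $\mathrm{cl}(Y\setminus O)\subseteq\mathrm{cl}(B_{i+1})$. So $x\in\mathrm{cl}(Y\setminus O)$ has probability at most $\eta/2$. Moreover,
$$O\cap\mathrm{cl}(Y\setminus O)\subseteq P\cap\big(\mathrm{cl}(B_{i+1})\setminus\mathrm{cl}(B_i)\big).$$
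The sets on the right are disjoint for different $i$. The expected measure of the left side is therefore at most $\mu(P)/T\le\eta/(2k)$. By averaging, some fixed value $O_x$ of $O$ satisfies
$$\Pr[x\in\mathrm{cl}(Y\setminus O_x)]+k\,E\,\mu\big(O_x\cap\mathrm{cl}(Y\setminus O_x)\big)\le\eta. \qquad\square$$

PROOF OF LEMMA 3.3. Suppose all items of $W$ are slow. Choose a subfamily $\mathcal F$ of $\{O_x:x\in W\}$ that maximizes
$$\mu\Big(\bigcup\mathcal F\Big)-\frac{\beta}{k}|\mathcal F| ,$$
and let $V=W\setminus\bigcup\mathcal F$. The *private part* of $O\in\mathcal F$ consists of its items that lie in no other member of $\mathcal F$. Removing a member does not increase the objective, so every private part has measure at least $\beta/k$. Adding a member does not increase it either, so $\mu(O_x\cap V)\le\beta/k$ for every $x$.

*Case 1: $\mu(V)\ge\epsilon$.* Make $N=\lceil3k/\epsilon\rceil$ draws and keep those in $V$. Note that $N\le4k/\epsilon\le\Lambda k$. Condition on a particular draw being $x\in V$. Another draw falls in $O_x\cap V$ with probability at most $N\beta/k\le1/4$. The other draws outside $O_x$ absorb $x$ with probability at most $\eta\le1/4$. If neither happens, $x$ is drawn once and is essential in the kept set. The expected number of essential items is thus at least $N\mu(V)/2>k$, contradicting Lemma 2.2.

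*Case 2: $\mu(V)<\epsilon$.* Then $|\mathcal F|>(1-\epsilon)k/(1-3\epsilon)$. Draw a batch $Y$. For each $O\in\mathcal F$, let $y_O$ be the first draw in the private part of $O$. No such draw exists with probability at most $e^{-\Lambda\beta}\le\epsilon$.

Condition on which draws fall in this private part and on the values of all other draws. Then $Y\setminus O$ is fixed, and $y_O$, if it exists, is uniform in the private part. By Lemma 3.5, the probability that $y_O$ exists and is absorbed by $Y\setminus O$ is at most $(\eta/k)/(\beta/k)=\epsilon$.

All the other chosen items $y_{O'}$ lie in $Y\setminus O$. So with probability at least $1-2\epsilon$, the item $y_O$ exists and is essential in the set of chosen items. The expected number of essential items is at least
$$(1-2\epsilon)|\mathcal F|>\frac{(1-2\epsilon)(1-\epsilon)}{1-3\epsilon}\,k>k,$$
again a contradiction. □

## 4. MIMICKING COORDINATED SKETCHES

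The mimicking process aligns the rank order with the order of Section 3 and applies $S$ to the sampled items.

**Theorem 4.1.** *For every $\gamma>0$ there is a constant $c_\gamma$ with the following property. Let $S$ be drawn from a composable scheme of size $k$, independently of the rank assignment. There is a permutation $\pi$, determined by $S$ and the rank assignment, that is uniform and independent of $S$ and satisfies*
$$\Pr\big[S(\pi J)=S(\pi\,\mathrm{bot}_K(J))\big]\ge1-\delta$$
*for every fixed $J\subseteq I$, every $\delta\in(0,1)$, and every*
$$K\ge(1+\gamma)\,k\ln(k/\delta)+c_\gamma k .$$
*The same holds, for another such permutation, whenever $K\ge2k\lceil\log_2(11k/\delta)\rceil$.*

PROOF. Fix $S$ and an order from Lemma 3.2, and set $\pi(u_i)=x_i$. For each $S$ this permutation is uniform. So $\pi J$ is a uniform $|J|$-subset, and its first $\min\{K,|J|\}$ members form $\pi\,\mathrm{bot}_K(J)$. The failure probability is at most $\sum_{j\ge K}g(j)$. The order obtained from Lemma 3.1 gives the second bound, by (3).

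For the first bound, choose $\epsilon\le1/12$ so that $\kappa=1-6\epsilon\ge1/(1+\gamma)$. Use Lemma 3.3, with $a=Lk$ and $\rho=e^{-\kappa L}$. Then $g(j)\le e^{L+1}e^{-\kappa j/k}$. Since $\kappa\ge1/2$,
$$\sum_{j\ge K}g(j)\le e^{L+1}\Big(1+\frac k\kappa\Big)e^{-\kappa K/k}\le 3k\,e^{L+1}e^{-\kappa K/k}.$$
This is at most $\delta$ if we take $c_\gamma=2(L+3)$. □

The permutation does not depend on $J$. Sketches converted separately are therefore coordinated, and they can be merged and compared. An all-distances bottom-$K$ sketch [5] encodes $\mathrm{bot}_K(J)$ for every neighborhood $J$ of a location. It thus yields the mimicked sketch of any given neighborhood with probability at least $1-\delta$.

**Determining pools.** Let $R$ contain each item independently with probability $q$, and let $K=2k\lceil\log_2(11k/\delta)\rceil$. By (1), with probability at least $1-\delta$ the first $\min\{n,\lceil3K/q\rceil\}$ items of the order contain all of $R$ or at least $K$ of its members. Given its size, $R$ is uniform. So the members of $R$ in this fixed prefix have the same sketch as $R$ with probability at least $1-2\delta$.

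We now show that no way of correlating the ranks with the scheme, and no decoder, improves the leading term of Theorem 4.1.

**Theorem 4.2.** *Let $0<\epsilon<1/3$, $k\ge1/\epsilon$, and $0<\delta\le1/8$. There are a ground set and a composable map $S$ with $2^k$ values such that the following holds. Let a permutation $\pi$, an assignment of distinct ranks, and a function $\mathrm{Dec}$ have any joint distribution. If $\Pr[\mathrm{Dec}(\mathrm{bot}_K(J))=S(\pi J)]\ge1-\delta$ for every $J$, then*
$$K\ge(1-3\epsilon)\,k\ln\frac{\epsilon k}{16\delta}.$$

PROOF. Put $s=\lceil\epsilon k\rceil$ and $\ell=\lfloor\log_2(s/(8\delta))\rfloor\ge0$. Choose an integer $c$ large enough that $q=1-2^{-1/c}$ satisfies $qc\ge(1-\epsilon)\ln2$. The ground set consists of $k$ blocks of $(\ell+1)c$ items, and $S(J)$ records which blocks $J$ meets.

Let $J$ contain each item independently with probability $q$. By averaging, fix $\pi$, the ranks, and $\mathrm{Dec}$ so that the error probability over $J$ is at most $\delta$. Rename the items so that $\pi$ is the identity.

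The *tail* of a block is its last $c$ items in rank order, and its *head* is the rest. Call a block *late* if it is among the $s$ blocks whose tails begin latest. The heads of the other $k-s$ blocks precede all late tails. The number of members of $J$ in these heads is binomial with mean $M=qc\ell(k-s)$.

Suppose $K\le M$. Then these heads contain at least $K$ members with probability at least $1/2$. Independently, $J$ misses the head of some late block with probability
$$1-(1-2^{-\ell})^s\ge1-e^{-8\delta}>4\delta .$$
Fix the part of $J$ outside the late tails so that both events occur. This determines $\mathrm{bot}_K(J)$. But a late block whose head is missed still meets $J$ with probability exactly $1/2$, so the decoder errs with probability at least $1/2$. Its overall error probability exceeds $\delta$, a contradiction.

Hence $K>M$. The bound follows from $k-s\ge(1-2\epsilon)k$ and $\ell\ln2\ge\ln(\epsilon k/(16\delta))$. □

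Theorems 4.1 and 4.2 show that the smallest size that supports separate conversion for all schemes of size $k$ is $(1+o(1))k\ln(k/\delta)$. This holds as $k\to\infty$, uniformly for $\delta\le1/8$.

## 5. MIMICKING THE SKETCHES IN A QUERY

A query usually involves few subsets. We can then choose the relabeling while reading their sketches, and spend fewer samples on positions that are already absorbed.

We view the range of $\pi$ as a set of *cells*. Setting $\pi(u)=x$ *places* item $u$ in cell $x$. A cell that holds no item is *free*.

**Lemma 5.1.** *Suppose $u_1,\dots,u_n$ are placed in turn in free cells, and the cell for $u_i$ is a fixed function of $u_1,\dots,u_{i-1}$. Then the resulting permutation $\pi$ is uniform.*

PROOF. Given $\pi$ and $u_1,\dots,u_{i-1}$, we can compute the cell $x$ used at step $i$ and recover $u_i=\pi^{-1}(x)$. So the map from the $n!$ rank orders to the $n!$ permutations is a bijection. □

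**Theorem 5.2.** *Consider a composable scheme of size $k$, an integer $d\ge1$, and $\delta\in(0,1)$. Let*
$$K\ge32k\,\lceil\log_2(13d^2/\delta)\rceil .$$
*There is a procedure that receives $S$, the rank assignment, and the bottom-$K$ sketches of $d$ subsets, with the following guarantee. For all fixed $J_1,\dots,J_d$ there is a uniform permutation $\pi$, independent of $S$, such that with probability at least $1-\delta$ the procedure outputs $\pi,S(\pi J_1),\dots,S(\pi J_d)$. Otherwise it reports failure.*

PROOF. Fix $S$, and order the cells as $x_1,\dots,x_n$ using Lemmas 3.1 and 3.2. We first describe a process that has full access to the subsets. We then show that the sketches usually suffice to run it.

*The process.* For $J\in\{J_1,\dots,J_d\}$, let $H_J$ be the set of cells that currently hold members of $J$. A cell is *open* for $J$ if it is free and is not absorbed by $H_J$. We say that $J$ is *finished* when no cell is open for it. A finished subset remains finished, and by Lemma 2.2 it satisfies $S(\pi J)=S(H_J)$.

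Items are placed in rank order. Round $i=1,\dots,n$ has two steps.

- If $x_i$ is free, place the next item there.
- Let $J=J_\ell$, where $\ell\equiv i\pmod d$. If $J$ is not finished, place the next item in the first cell open for $J$.

After round $i$, at most $2i$ items have been placed and $x_1,\dots,x_i$ are occupied. By Lemma 5.1, the final $\pi$ is uniform for every $S$.

Membership in $J$ is needed only for items placed up to the time at which $J$ finishes. The procedure follows the process, and reports failure if it needs a membership that the sketches do not reveal.

*When a subset finishes.* Let $\lambda=\lceil\log_2(13d^2/\delta)\rceil$ and $h=2k\lambda$, so that $K\ge16h$. Fix one subset $J$, and put $m=|J|$, $q=m/n$, and $R=\pi J$. If $m<K$, the sketch reveals all of $J$. Assume therefore that $m\ge K$.

Let $x_\tau$ be the $h$th member of $R$. Call a cell $x_t$ *exceptional* if $t>\tau$ and $R\cap\{x_1,\dots,x_{t-1}\}$ does not absorb it. Let $N$ be the number of exceptional cells.

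Suppose $x_t$ is the first cell open for $J$ at some time after round $\tau$. Then $t>\tau$. Every earlier cell of $R$ is either in $H_J$, or is free and absorbed by $H_J$. Since $H_J$ does not absorb $x_t$, Lemma 2.2 shows that these earlier cells do not absorb it either. So $x_t$ is exceptional.

The subset $J$ gets a turn every $d$ rounds. Until it finishes, each of its turns after round $\tau$ fills an exceptional cell. Hence it finishes by the end of round $\min\{n,\tau+dN\}$.

*The failure probability.* The set $R$ is a uniform $m$-subset. For each $j$, the expected number of indices $t$ with $|R\cap\{x_1,\dots,x_{t-1}\}|=j$ is at most $(n+1)/(m+1)\le1/q$, by symmetry of the $m+1$ gaps in $R$. Given that this intersection has size $j$, it is a uniform $j$-subset of the prefix. Lemma 3.2 and (3) give
$$E\,N\le\frac1q\sum_{j\ge h}g(j)\le\frac{11k\,2^{-\lambda}}{q}.$$

Consider three events.

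1. $dN>k/q$. By Markov's inequality, its probability is at most $11d\,2^{-\lambda}$.
2. $\tau>\lceil3h/q\rceil$. By (1), its probability is at most $e^{-2h/3}\le2^{-\lambda}$.
3. The first $\lfloor8h/q\rfloor$ items in rank order include at least $16h$ members of $J$. By (1), its probability is at most $e^{-8h/3}\le2^{-\lambda}$.

Both prefixes have length at most $n$, since $m\ge16h$. If none of the events occurs, then $\tau+dN\le(3h+1+k)/q\le4h/q$. So at most $\lfloor8h/q\rfloor$ items have been placed when $J$ finishes. Fewer than $K$ of them belong to $J$, and the sketch reveals all their memberships.

Summing over the $d$ subsets bounds the failure probability by $13d^2\,2^{-\lambda}\le\delta$. □

**Unique cores.** In $k$-mins, bottom-$k$, and one-permutation sketches [14] with distinct rank values, every set has a unique core, consisting of the items whose ranks are stored. For all maps with unique cores, mimicking a single sketch costs nothing.

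**Theorem 5.3.** *Consider a composable scheme of size $k$ in which every subset has a unique core under every map. Then Theorem 5.2 holds for $d=1$ with $K=k$ and with failure probability zero.*

PROOF. The core of a set $W$ consists exactly of its essential items. Indeed, if $x$ is not essential, then $W\setminus\{x\}$ contains a core of $W$.

Let $H$ be the set of cells holding members of $J$, and let $W$ consist of $H$ and the free cells. As long as the core of $W$ contains a free cell, place the next item in the first such cell, in some fixed order. If the item belongs to $J$, the cell joins $H$ and $W$ is unchanged. Otherwise the cell leaves $W$.

A cell of $H$ is essential in $W$ when it joins $H$, and it stays essential as $W$ shrinks. So $H$ is always contained in the core of $W$. The loop therefore stops no later than the placement of the $k$th member of $J$, and $\mathrm{bot}_k(J)$ suffices to run it.

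At that point $H$ is the core of $W$. Place the remaining items in the free cells in a fixed order. Then $H\subseteq\pi J\subseteq W\subseteq\mathrm{cl}(H)$, so $S(\pi J)=S(H)$. By Lemma 5.1, $\pi$ is uniform for every $S$. □

## 6. TRANSFERRING ESTIMATORS

### 6.1 Label-invariant queries

A query on $d$ subsets assigns a loss in $[0,1]$ to each possible answer on each input $(J_1,\dots,J_d)$. For example, the loss may indicate that the relative error exceeds a threshold. The input may also include further subsets, such as a subpopulation, that are given to the estimator explicitly.

The query is *label invariant* if the losses are unchanged when one permutation is applied to all these subsets. Cardinality, selectivity, resemblance, containment, and the size of any Boolean combination of the subsets are examples.

**Corollary 6.1.** *Fix a label-invariant query on $d$ subsets, a composable scheme of size $k$, and an estimator for this scheme. For $K$ as in Theorem 5.2 there is an estimator for bottom-$K$ sketches with the following property. If the original estimator has expected loss at most $\alpha$ on all relabelings of an input, then the new estimator has expected loss at most $\alpha+\delta$ on that input.*

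PROOF. Draw $S$ and run the procedure of Theorem 5.2. Apply the original estimator to its output, relabeling any explicit subsets by $\pi$. Since $\pi$ is independent of $S$, the expected loss on the true sketches $S(\pi J_1),\dots,S(\pi J_d)$ is at most $\alpha$. Failure adds at most $\delta$. □

For constant $d$ and $\delta$, the search for a composable sketch therefore reduces, up to a constant factor in size, to the design of estimators for bottom-$k$ sketches, as in [6]. Conversely, if loss $\alpha+\delta$ requires bottom-$K$ sketches with $K\ge K_0$, then loss $\alpha$ requires size $\Omega(K_0/\log(2d/\delta))$ from every composable scheme.

Composability cannot be dropped. Let $J'\subset J$ omit a $1/s$ fraction of $J$, and consider distinguishing $(J,J)$ from $(J,J')$, under all relabelings, with error at most $1/4$. A two-bit random hash of each whole set does this. The bottom-$K$ sketches of $J$ and $J'$ differ with probability at most $K/s$, so error $1/3$ requires $K\ge s/3$. By Corollary 6.1 with $\delta=1/12$, every composable scheme needs size $\Omega(s)$.

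### 6.2 Weighted items

Suppose each subset gives its items integer weights at most $w_{\max}$. Its *expansion* is the subset of $I\times\{1,\dots,w_{\max}\}$ that contains the first $w$ copies of each item of weight $w$. Total weight, weighted selectivity, and weighted resemblance are label-invariant queries on expansions.

Give all copies independent exponential ranks with parameter 1, known to the estimator. Let the rank of an item of weight $w$ be the minimum rank of its first $w$ copies. This rank is exponential with parameter $w$. The $K$ items of smallest rank, stored with their identifiers and weights, form a WS-sketch in the sense of [5].

**Corollary 6.2.** *For schemes and label-invariant queries on the expanded ground set, Corollary 6.1 holds on expansions with these WS-sketches of size $K$ in place of bottom-$K$ sketches.*

PROOF. If an item is absent from the WS-sketch, then $K$ other items each have a copy in the expansion that precedes all of its copies. So the $K$ smallest copies belong to stored items, and the WS-sketch determines the bottom-$K$ sketch of the expansion. □

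### 6.3 Sketches that count duplicates

Some sketches ignore the order of arrival but depend on multiplicities. An *additive scheme of $k$ bits* draws a commutative monoid $\Gamma$ with at most $2^k$ elements, and an element $\sigma_i\in\Gamma$ for each item $i$. It sketches a multiset with multiplicities $v_i$ by $\sum_iv_i\sigma_i$. Linear sketches over finite abelian groups are a special case.

We reduce these schemes to composable ones by choosing random multiplicities. Random coefficients are used for a related purpose in [7].

**Corollary 6.3.** *Consider a label-invariant query on the sets of distinct items of $d$ multisets. Suppose an additive scheme of $k$ bits has expected loss at most $\alpha$ on all inputs with multiplicities at most $2^k(1+\lceil dn/\delta\rceil)$. Then bottom-$K$ sketches with $K=64k\lceil\log_2(13d^2/\delta)\rceil$ achieve expected loss at most $\alpha+2\delta$.*

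PROOF. The multiples $v\sigma_i$ with $v\ge2^k$ form a cyclic group $Z_i$, and they repeat with period $|Z_i|\le2^k$. Let $\iota_i$ be the identity of $Z_i$. Define
$$S(J)=\Big\{\sum_{i\in J}z_i: z_i\in Z_i\Big\},\qquad \iota(J)=\sum_{i\in J}\iota_i .$$
Both maps are composable, because $Z_i+Z_i=Z_i$ and $\iota_i+\iota_i=\iota_i$. The set $S(J)$ is a homomorphic image of $\prod_{i\in J}Z_i$. It is therefore a group with identity $\iota(J)$, and a sum of independent uniform $z_i$ is uniform in it.

We claim that $S$ has size at most $2k$. By Lemma 2.2, $J$ has a subset $C$ with $|C|\le k$ and $\iota(C)=\iota(J)$. For $C\subseteq B\subseteq J$ and $i\in J$ we have $\iota(B)+\iota_i=\iota(B)$. So $z+\iota_i=z$ for all $z\in S(B)$, and $S(B)$ is a subgroup of $S(B\cup\{i\})$. Starting from $C$, repeatedly add a member of $J$ that is not yet absorbed. Each addition at least doubles the group, so we reach $S(J)$ after at most $k$ additions.

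Now give each member of each $J_\ell$ an independent uniform multiplicity in $\{2^k+1,\dots,2^k+M\}$, where $M=2^k\lceil dn/\delta\rceil$. Each term $v_i\sigma_i$ is within total variation distance $2^k/M\le\delta/(dn)$ of uniform in $Z_i$. The $d$ additive sketches are thus jointly within distance $\delta$ of independent uniform elements of $S(J_1),\dots,S(J_d)$.

Applying the given estimator to such uniform elements has expected loss at most $\alpha+\delta$. This is an estimator for a composable scheme of size $2k$, and Corollary 6.1 completes the proof. □

## 7. REFERENCES

[1] S. Ahmadian and E. Cohen. Unmasking vulnerabilities: Cardinality sketches under adaptive inputs. In *Proc. ICML*, 2024.

[2] M. Berta, L. Gavalakis, and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.

[3] A. Z. Broder. On the resemblance and containment of documents. In *Proc. Compression and Complexity of Sequences*, pages 21–29, 1997.

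[4] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *J. Comput. System Sci.*, 55:441–453, 1997.

[5] E. Cohen and H. Kaplan. Summarizing data using bottom-k sketches. In *Proc. ACM PODC*, 2007.

[6] E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. In *Proc. ACM SIGMETRICS*, 2009.

[7] E. Cohen, J. Nelson, T. Sarlós, M. Singhal, and U. Stemmer. One attack to rule them all: Tight quadratic bounds for adaptive queries on cardinality sketches. In *Proc. ACM-SIAM SODA*, 2026. Revised version: arXiv:2411.06370.

[8] P. Flajolet, É. Fusy, O. Gandouet, and F. Meunier. HyperLogLog: The analysis of a near-optimal cardinality estimation algorithm. In *Proc. Analysis of Algorithms*, 2007.

[9] P. Flajolet and G. N. Martin. Probabilistic counting algorithms for data base applications. *J. Comput. System Sci.*, 31:182–209, 1985.

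[10] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25:569–590, 2001.

[11] M. X. Goemans and J. Vondrák. Covering minimum spanning trees of random subgraphs. *Random Structures & Algorithms*, 29:257–276, 2006.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[13] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34:13–18, 1980.

[14] P. Li, A. B. Owen, and C.-H. Zhang. One permutation hashing. In *Proc. NIPS*, 2012.

[15] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *Proc. ACM STOC*, 2014.

[16] D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. *J. ACM*, 30:417–427, 1983.

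[17] S. Nath, P. B. Gibbons, S. Seshan, and Z. R. Anderson. Synopsis diffusion for robust aggregation in sensor networks. In *Proc. ACM SenSys*, 2004.

[18] R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In *Proc. ACM PODS*, 2014.

[19] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. ACM-SIAM SODA*, 2012.

[20] M. Szegedy. The DLT priority sampling is essentially optimal. In *Proc. ACM STOC*, 2006.
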